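# Losing and Regaining Sparse Nonnegative Signals under the Fraction Function Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparsest nonnegative solution of an $m\times n$ linear system can be found by minimizing the fraction function penalty $\sum_i ax_i/(1+ax_i)$, once $a$ exceeds a threshold. In this paper, we ask how often that solution can be lost and regained before the threshold is reached. Firstly, we determine all sets of parameters on which the recovery of a unique sparsest solution can fail. Secondly, we construct systems in which a signal with two nonzero entries is recovered by linear programming, but is lost and regained at least $\lfloor (n-2)/(m-1)\rfloor^{m-1}$ times as $a$ increases. Thirdly, we prove that the order $n^{m-1}$ is optimal for fixed $m$, up to a power of the logarithm of a condition number that is bounded in our examples. Finally, we show that deciding whether some parameter below a given value recovers the signal is $\Sigma_2^p$-complete.

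## I. Introduction

In imaging and in statistical learning, an unknown vector is often known to be both sparse and nonnegative. Its recovery from linear measurements is modeled by

$$(P_0^{\ge})\qquad \min\|x\|_0\quad\text{subject to}\quad Ax=b,\ x\ge0,$$

where $A\in\mathbb R^{m\times n}$ has full row rank, $b\ne0$, and $\|x\|_0$ is the number of nonzero entries of $x$. The usual substitute for this NP-hard problem is the linear program (see, e.g., [1])

$$(P_1^{\ge})\qquad \min\|x\|_1\quad\text{subject to}\quad Ax=b,\ x\ge0.$$

Cui, Li, Wen and Peng [2] use instead the fraction function, also studied in [3], [4],

$$\rho_a(t)=\frac{at}{1+at}\quad(t\ge0),\qquad P_a(x)=\sum_{i=1}^n\rho_a(x_i),\qquad a>0,$$

which leads to

$$(FP_a^{\ge})\qquad \min P_a(x)\quad\text{subject to}\quad Ax=b,\ x\ge0.$$

They prove two equivalence theorems. By [2, Theorem 2], there is some $\hat a$ at which $(FP_{\hat a}^{\ge})$ solves $(P_0^{\ge})$. By [2, Theorem 3], there is a threshold $a^*$ beyond which every $a$ works. Our question lies between these two statements: *once some parameter has worked, how many times can the equivalence be lost again?*

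Some related facts are known for $\ell_p$-minimization, where a similar threshold exists [5], [6]. Without sign constraints, the recovery of *all* signals of a given sparsity is monotone in $p$ [7]. For an individual signal it is not. Wang, Xu and Tang [8, Example 1] give a signal that is recovered at $p=1$ and lost at $p=1/2$. Closest to our work, Peng, Yue and Li [6, Example 1] give a $3\times4$ system whose sparsest solution is recovered at $p=0.95$, lost at $p=0.8$, and recovered for small $p$. Each example exhibits a single loss, and we know of no earlier study of the number of losses.

Exponentially long solution paths are known for parametric linear programs [9] and for the Lasso [10]. These paths never return to a vertex or a sign pattern that they have left. Known hardness results for concave penalties, such as [11], concern a fixed parameter.

We show that the number of losses can be exponential in $n$. For fixed $m$, its largest order is exactly $n^{m-1}$ when the positive entries of the extreme points have a bounded ratio. We also show that searching for a small successful parameter is harder than $(P_0^{\ge})$ itself, unless the polynomial hierarchy collapses.

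Section II describes the sets of parameters on which the equivalence can fail. Section III gives the construction, and Section IV gives the matching upper bound. The complexity of choosing $a$ is treated in Section V. Section VI contains a numerical example, and Section VII concludes.

## II. Non-equivalence of $(FP_a^{\ge})$ and $(P_0^{\ge})$

In this section, we first introduce the failure set, and then determine which sets can occur.

### A. The failure set

We assume that $\mathcal D=\{x\ge0:Ax=b\}$ is nonempty, and write $E(\mathcal D)$ for its finite set of extreme points. A feasible point is extreme exactly when the columns on its support are linearly independent. Thus an extreme point has at most $m$ nonzero entries and is determined by its support. Every sparsest solution is extreme, since a dependence among its columns could be used to remove an entry.

As in [2], $r=r(A,b)$ and $R=R(A,b)$ denote the smallest and the largest positive entry occurring in an extreme point.

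**Lemma 1** (cf. [2, Lemma 1])**.** *For every $a>0$, the problem $(FP_a^{\ge})$ has an optimal solution, and all its optimal solutions belong to $E(\mathcal D)$.*

*Proof.* Every feasible point is a convex combination of extreme points plus a nonnegative vector. Since $P_a$ is increasing and concave, its minimum over $E(\mathcal D)$ is its minimum over $\mathcal D$. Strict concavity excludes minimizers that are not extreme. ∎

**Definition 1.** The *failure set* $\mathcal F(A,b)$ consists of all $a>0$ for which some optimal solution of $(FP_a^{\ge})$ does not solve $(P_0^{\ge})$. Its connected components are the *failure intervals*. We write $\mathcal M(A,b)$ for the set of points that solve $(FP_a^{\ge})$ for at least one $a>0$.

Note that $\mathcal F(A,cb)=c^{-1}\mathcal F(A,b)$ for $c>0$. If the sparsest solution $x^0$ is unique, then Lemma 1 gives

$$\mathcal F(A,b)=\bigcup_{z\in E(\mathcal D)\setminus\{x^0\}}I(z),\qquad I(z)=\{a>0:P_a(z)\le P_a(x^0)\}.\tag{1}$$

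The union does not change if $z$ is restricted to $\mathcal M(A,b)\setminus\{x^0\}$.

We will often use the parameter $\tau=a/(1+a)\in(0,1)$, for which

$$\rho_a(t)=\tau\,\phi(t,\tau),\qquad \phi(t,\tau)=\frac{t}{1-\tau+\tau t}.\tag{2}$$

The function $\phi$ is convex in $\tau$, and $\phi(1,\tau)=1$.

**Lemma 2.** *Let $x^0$ be the unique sparsest solution, and let $z\ne x^0$ be an extreme point.*

1. *$I(z)$ is bounded, is closed in $(0,\infty)$, and has at most $2m$ components.*
2. *If the nonzero entries of $x^0$ are equal, then $I(z)$ is empty or an interval.*
3. *If $\|x^0\|_0=1$, then $\mathcal F(A,b)$ is empty or of the form $(0,\beta]$.*

*Proof.* (1) The difference $P_a(z)-P_a(x^0)$ is a rational function of $a$ whose numerator has degree at most $2m$. As $a\to\infty$, it tends to $\|z\|_0-\|x^0\|_0>0$. The right endpoint of each component of $I(z)$ is one of its zeros.

(2) Scale $b$ so that the nonzero entries of $x^0$ equal 1. Then $I(z)$ is described by $\sum_i\phi(z_i,\tau)\le\|x^0\|_0$, and the left side is convex in $\tau$.

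(3) With the same scaling, the condition is $\sum_i\phi(z_i,\tau)\le1$. The point $z$ has at least two positive entries, and $\phi(t,\tau)\ge1$ for $t\ge1$. So $I(z)$ can be nonempty only if all $z_i<1$. In that case the sum is increasing in $\tau$, and the claim follows from (1). ∎

### B. The possible failure sets

By Lemma 2, a signal with one nonzero entry is never lost after it has been recovered. Two nonzero entries already allow every possible behavior.

**Theorem 1.** *A set is the failure set of a system with a unique sparsest solution if and only if it has the form*

$$(0,\infty)\cap\bigcup_{j=1}^N[\alpha_j,\beta_j],\qquad 0\le\alpha_j\le\beta_j<\infty.$$

*Each such set occurs with $m=3$, $n=N+3$ and $\|x^0\|_0=2$.*

*Proof.* Necessity follows from (1) and Lemma 2. For sufficiency, we may assume by scaling that $\alpha_j\beta_j<3+\alpha_j+\beta_j$ for all $j$. Define the positive numbers

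$$\mu_j=\frac1{3+\alpha_j+\beta_j},\qquad \nu_j=\frac{2(1-\mu_j)}{1-\mu_j\alpha_j\beta_j}.$$

Consider the following system in the nonnegative variables $x_1,x_2,x_3,\xi_1,\dots,\xi_N$:

$$x_1+\sum_j\frac{\xi_j}{\mu_j}=1,\qquad x_2+\sum_j\frac{(1-\nu_j)\xi_j}{\mu_j}=1,\qquad x_3-\sum_j\xi_j=0.\tag{3}$$

Its feasible set is the simplex with vertices $x^0=(1,1,0;0)$ and $z^j=(0,\nu_j,\mu_j;\mu_je_j)$. The barycentric coordinates are $x_1$ and $\xi_j/\mu_j$. Every point other than $x^0$ has at least three nonzero entries. Finally,

$$P_a(z^j)-P_a(x^0)=\frac{a\left[\mu_j\nu_ja^2+(3\mu_j-1)\nu_ja+\nu_j+2\mu_j-2\right]}{(1+a)(1+a\mu_j)(1+a\nu_j)},$$

and the bracket equals $\mu_j\nu_j(a-\alpha_j)(a-\beta_j)$. Now apply (1). ∎

## III. Systems with many failure intervals

Theorem 1 uses one column for each interval. In this section, we divide the columns into $m-1$ groups and obtain one interval for each choice of a column from every group. The feasible set will be a pyramid over a slightly deformed product of simplices. Deforming a product is a classical way to obtain long paths in linear programming [9]. Here the deformation must also make each vertex beat the same sparse signal on its own short interval.

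### A. A competitor that touches the signal

Let $m\ge3$. For $z\in\mathbb R^m_{\ge0}$, put

$$\Phi(z,\tau)=\sum_{i=1}^m\phi(z_i,\tau)-2.$$

By (2), $\Phi(z,\tau)$ has the sign of $P_a(z)-2\rho_a(1)$. With $M=m-2$, define

$$y=\Big(\frac{7M+1}{3M+1},\ \frac{M+1}{9M+1},\ \frac1{5M},\dots,\frac1{5M}\Big)^T\in\mathbb R^m.$$

Then $1/(5M)\le y_i<7/3$, $y_1\ge2$ and $\|y\|_1>11/5$. The numbers $\omega_i=y_i/(1+y_i)$ form the vector $(7M+1,M+1,2,\dots,2)/(10M+2)$. Hence $\sum\omega_i=1$ and $\sum\omega_i^2=1/2$, so that

$$\Phi(y,\tfrac12)=2\sum_i\omega_i-2=0,\qquad \partial_\tau\Phi(y,\tfrac12)=4\sum_i\omega_i(1-2\omega_i)=0.$$

At $(y,\frac12)$, write $w=\nabla_z\Phi$, $f=\partial_\tau\nabla_z\Phi$, $H=\nabla_z^2\Phi$ and $\Delta=\partial_\tau^2\Phi$. Explicitly,

$$w_i=\frac2{(1+y_i)^2},\qquad f_i=\frac{4(1-3y_i)}{(1+y_i)^3},$$

$$H=-\operatorname{diag}\Big(\frac4{(1+y_i)^3}\Big),\qquad \Delta=\sum_i\frac{16y_i(1-y_i)^2}{(1+y_i)^3}\in[1,16].$$

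The matrix $Q=-H+ff^T/\Delta$ is positive definite. Taylor's formula and completion of the square give

$$\Phi(y+u,\tfrac12+\delta)=w^Tu-\frac12u^TQu+\frac\Delta2\Big(\delta+\frac{f^Tu}\Delta\Big)^2+\mathcal R.\tag{4}$$

For $y+u\in[0,3]^m$ and $|\delta|\le1/4$, the remainder satisfies $|\mathcal R|\le Cm(\|u\|_\infty+|\delta|)^3$ with an absolute constant $C$.

**Lemma 3.** *In time polynomial in $m$, one can compute rational vectors $v_1,\dots,v_{m-1}$ with*

$$w^Tv_g=0,\qquad f^Tv_g=-\Delta,\qquad v_g^TQv_h=0\quad(g\ne h).$$

*Proof.* Compute a $Q$-orthogonal basis of $w^\perp$ by the Gram–Schmidt process, without normalization. The ratios $f_i/w_i=2(1-3y_i)/(1+y_i)$ are not all equal. So $f$ does not vanish on $w^\perp$, and we may assume that $f^Tv_1\ne0$.

For each $g$ with $f^Tv_g=0$, in turn, replace the pair $(v_1,v_g)$ by

$$\Big(v_1+v_g,\ \ \frac{v_1}{v_1^TQv_1}-\frac{v_g}{v_g^TQv_g}\Big).$$

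This preserves $Q$-orthogonality, and $f$ is nonzero on both new vectors. The current $v_1$ is always a sum of original basis vectors, so all bit lengths stay polynomial. Finally, rescale each vector. ∎

### B. Placing the failure intervals on a sumset

For $\varepsilon>0$, define

$$a(t)=\frac{1+2\varepsilon t}{1-2\varepsilon t},\qquad |t|<\frac1{2\varepsilon}.$$

This is an increasing bijection onto $(0,\infty)$, and it corresponds to $\tau=\frac12+\varepsilon t$.

**Theorem 2.** *Let $m\ge3$, let $S_1,\dots,S_{m-1}$ be finite nonempty sets of integers, and let $\theta\in\{\frac14,\frac34\}$. In polynomial time one can compute a rational $\varepsilon>0$ and a rational system with $m$ rows and $2+\sum_g|S_g|$ distinct columns, with the following properties.*

1. *The problems $(P_0^{\ge})$ and $(P_1^{\ge})$ have the same unique solution $x^0$. It has two nonzero entries, both equal to 1.*
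2. *The set $\mathcal D$ is bounded, and $R/r\le12m$. The extreme points other than $x^0$ are distinct points $z^s$, indexed by $s\in S_1\times\dots\times S_{m-1}$.*
3. *With $\sigma(s)=s_1+\dots+s_{m-1}$, we have*
$$I(z^s)=[a(t_s^-),a(t_s^+)],\qquad \big|t_s^\pm-(\sigma(s)\pm\theta)\big|<\tfrac18.$$

*Proof.* For $1\le g\le m-1$ and $j\in S_g$, put

$$c_{g,j}=\frac1{2w_m}\Big(j^2v_g^TQv_g-\frac{\Delta\theta^2}{m-1}\Big),\qquad d_{g,j}=\varepsilon jv_g+\varepsilon^2c_{g,j}e_m.$$

Let $b=y$, and let the columns of $A$ be

$$y-e_m,\qquad e_m,\qquad A_{g,j}=e_g-d_{g,j}/y_g.$$

Call the corresponding variables $x'$, $x''$ and $x_{g,j}$. Let $x^0$ be the feasible point with $x'=x''=1$ and all other entries zero.

Choose an integer $K$ of polynomial bit length that bounds $m$ and all $|j|$, $\|v_g\|_\infty$ and $|c_{g,j}|$. In this proof, $O(\varepsilon^k)$ denotes a quantity bounded entrywise by $K^C\varepsilon^k$, with $C$ an absolute constant. All smallness requirements below are therefore met by $\varepsilon=K^{-C'}$, for a large absolute integer $C'$. This gives the polynomial running time.

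Within a group the columns are distinct, because $v_g$ and $e_m$ are linearly independent. All other pairs of columns are clearly distinct for small $\varepsilon$.

*The extreme points.* Let $x\in\mathcal D$, and put $T_g=\sum_jx_{g,j}$ and $T=\sum_gT_g$. The equation $Ax=b$ gives

$$(T_1,\dots,T_{m-1},x''-x')^T=(1-x')y+O(\varepsilon)T.$$

Summing the first $m-1$ coordinates shows that $(1+O(\varepsilon))T=(1-x')\sum_{g<m}y_g$. Hence $x'\le1$, and

$$(T_1,\dots,T_{m-1},x''-x')^T=(1-x')\big(y+O(\varepsilon)\big).$$

In particular, $\mathcal D$ is bounded. If $x'=1$, then $x=x^0$. If $x'<1$, then $x''$ and all $T_g$ are positive, so $\|x\|_0\ge m$. Thus $x^0$ is the unique sparsest solution. Any other extreme point uses exactly the column $e_m$ and one column from each group.

Conversely, for each $s$ we have

$$[A_{1,s_1},\dots,A_{m-1,s_{m-1}},e_m]=I+O(\varepsilon).$$

These columns form a basis, in which $b$ has the positive coordinate vector $z=y+O(\varepsilon)$. This defines the extreme point $z^s$ and shows that $A$ has full row rank. The bounds on $y$ give $\|z^s\|_1>2$ and $R/r\le12m$. This proves the first two properties.

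*The intervals.* Fix $s$ and put $u=z-y$. The basis equation reads

$$u=\sum_{g=1}^{m-1}\frac{z_g}{y_g}\,d_{g,s_g}.\tag{5}$$

Since $z_g/y_g=1+O(\varepsilon)$, we have $u=\varepsilon\sum_gs_gv_g+O(\varepsilon^2)$. By Lemma 3,

$$f^Tu=-\varepsilon\Delta\sigma(s)+O(\varepsilon^2),\qquad u^TQu=\varepsilon^2\sum_gs_g^2v_g^TQv_g+O(\varepsilon^3).$$

Because $w^Tv_g=0$ holds exactly, (5) also gives

$$w^Tu=\varepsilon^2w_m\sum_g\frac{z_g}{y_g}c_{g,s_g}=\frac{\varepsilon^2}2\Big(\sum_gs_g^2v_g^TQv_g-\Delta\theta^2\Big)+O(\varepsilon^3).$$

When these expressions are substituted into (4), the two sums cancel. For $|t-\sigma(s)|\le1$, we obtain

$$\Phi(z,\tfrac12+\varepsilon t)=\frac{\Delta\varepsilon^2}2\Big[(t-\sigma(s))^2-\theta^2+O(\varepsilon)\Big].\tag{6}$$

Take $\varepsilon$ so small that the error in the bracket is at most $1/64$ in absolute value. Then (6) is negative when $|t-\sigma(s)|=\theta-\frac18$, and positive when $|t-\sigma(s)|=\theta+\frac18$. By Lemma 2, $I(z^s)$ is a single interval and is closed in $(0,\infty)$. The third property follows. ∎

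**Corollary 1.** *For all $n>m\ge3$, there is an $m\times n$ system with distinct columns and properties 1 and 2 of Theorem 2 that has at least*

$$\Big\lfloor\frac{n-2}{m-1}\Big\rfloor^{m-1}$$

*failure intervals. Their number is exactly $|E(\mathcal D)|-1$, and $\mathcal M(A,b)=E(\mathcal D)$.*

*Proof.* Write $n-2=q_1+\dots+q_{m-1}$ with integers $q_g\ge\lfloor(n-2)/(m-1)\rfloor$. Take $\theta=1/4$ and

$$S_g=q_1\cdots q_{g-1}\cdot\{0,1,\dots,q_g-1\}.$$

The integers $\sigma(s)$ are distinct, so the compact intervals $I(z^s)$ are disjoint. On $I(z^s)$ the point $z^s$ is optimal, and outside all these intervals $x^0$ is optimal. ∎

For $n=3m-1$, the signal is thus lost and regained $3^{(n-2)/3}$ times. The optimal solution visits every other extreme point and returns to $x^0$ after each visit. By Lemma 2, the number $|E(\mathcal D)|-1$ cannot be exceeded for a signal with equal nonzero entries.

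**Remark 1.** Over the reals, the same proof gives the same number of failure intervals in $p$ for nonnegative $\ell_p$-minimization. Take $\Phi(z,p)=\sum_iz_i^p-2$, which is convex in $p$. Let $y_i=4\omega_i^2$, where $\omega$ is a positive probability vector of entropy $\ln2$. At $(y,\frac12)$ we have $\Phi=\partial_p\Phi=0$, $\Delta>0$, $w>0$ and $H$ negative definite. The ratios $f_i/w_i=2+\ln y_i$ are not all equal. Together with smoothness, these are the only facts used in counting the intervals.

## IV. The number of optimal solutions of $(FP_a^{\ge})$

In this section, we show that the exponent $m-1$ is the right one. Counting extreme points is not enough. Indeed, $b=\mathbf 1$ and columns of the form $ce_g$ with $c\in[1,2]$ give $\lfloor n/m\rfloor^m$ extreme points with $R/r\le2$.

We divide the optimal bases into clusters within which columns can be exchanged, and apply Helly's theorem to the dual vectors of each cluster. The count inside a cluster resembles the vertex bounds for Minkowski sums [12]. The ratio $R/r$ also appears in the analysis of the simplex method in [13].

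Throughout the section, $m\ge2$ and the columns $A_1,\dots,A_n$ are distinct. The following lemma is standard (see [14, Section 8.1]).

**Lemma 4.** *Let $N_1,\dots,N_m$ be compact convex sets in $\mathbb R^{m-1}$ with a common point. Then, for some $g$, the sets $\bigcap_hN_h$ and $\bigcap_{h\ne g}N_h$ have the same lexicographic minimum.*

*Proof.* Let $L$ be the convex set of points lexicographically smaller than the minimum of $\bigcap_hN_h$. The $m+1$ sets $L,N_1,\dots,N_m$ have no common point. By Helly's theorem, some $m$ of them have no common point, and these must include $L$. ∎

**Definition 2.** Let $\mathcal M_m$ consist of the points of $\mathcal M(A,b)$ with exactly $m$ nonzero entries. For $x\in\mathcal M_m$ with support $i_1<\dots<i_m$, its *frame* is the invertible matrix

$$W(x)=[x_{i_1}A_{i_1},\dots,x_{i_m}A_{i_m}].$$

It satisfies $W(x)\mathbf 1=b$. A *ridge* of $x$ is the tuple $(i_1,\dots,i_m)$ with one position left blank.

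Let $\|\cdot\|$ be the maximum absolute column sum of a matrix, and put $\eta=1/(2m)$.

**Lemma 5.** *Let $G$ be invertible with $G\mathbf 1=b$. Suppose that $\mathcal C\subseteq\mathcal M_m$ and that $\|G^{-1}W(x)-I\|\le\eta$ for all $x\in\mathcal C$. Then $|\mathcal C|$ is at most the number of distinct ridges of points of $\mathcal C$.*

*Proof.* For each $x\in\mathcal C$, choose a parameter $a$ at which $x$ is optimal, and define $\pi\in\mathbb R^m$ by

$$\pi^TA_{i_h}=\rho_a'(x_{i_h}),\qquad h=1,\dots,m.$$

Let $\tilde x\in\mathcal C$ have the index $j\ne i_g$ in position $g$. We claim that

$$\pi^T(A_{i_g}-A_j)>0.\tag{7}$$

Form $V$ by replacing column $g$ of $W(x)$ with column $g$ of $W(\tilde x)$. Since the norm is computed column by column, $\|G^{-1}V-I\|\le\eta$. Hence $V$ is invertible, and

$$\|V^{-1}b-\mathbf 1\|_1=\|(G^{-1}V)^{-1}\mathbf 1-\mathbf 1\|_1\le\frac{m\eta}{1-\eta}<1.$$

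So there is a feasible point $z$ whose support consists of $j$ and the $i_h$ with $h\ne g$.

Put $\zeta_g=z_j$, and $\zeta_h=z_{i_h}$ for $h\ne g$. We cannot have $\zeta_h=x_{i_h}$ for all $h$, since this would force $A_j=A_{i_g}$. Optimality and strict concavity now give

$$0\le P_a(z)-P_a(x)<\sum_h\rho_a'(x_{i_h})(\zeta_h-x_{i_h})=\pi^T\Big(\sum_h\zeta_hA_{i_h}-b\Big)=\zeta_g\,\pi^T(A_{i_g}-A_j).$$

This proves (7).

Since $\pi^Tb>0$, we may define $\bar\pi(x)=\pi/(\pi^Tb)$. All these points lie in one affine hyperplane, which we identify with $\mathbb R^{m-1}$. Let $N_{g,i}$ be the convex hull of the points $\bar\pi(x)$ for which $x\in\mathcal C$ has the index $i$ in position $g$. If $i\ne j$ both occur in that position, then (7) shows that the inner product with $A_i-A_j$ is positive on $N_{g,i}$ and negative on $N_{g,j}$. So these two sets are disjoint.

For $x\in\mathcal C$, the sets $N_{1,i_1},\dots,N_{m,i_m}$ all contain $\bar\pi(x)$. Take $g$ from Lemma 4, and assign to $x$ its ridge with position $g$ blank. This ridge determines the lexicographic minimum of $\bigcap_{h\ne g}N_{h,i_h}$. That point lies in $N_{g,i_g}$, so by disjointness it determines $i_g$, and hence $x$. The assignment is therefore injective. ∎

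**Theorem 3.** *There is a constant $C_m$, depending only on $m$, such that*

$$|\mathcal M(A,b)|\le C_m\,n^{m-1}\Big(1+\ln\frac Rr\Big)^{m-1}.$$

*If the sparsest solution is unique, the number of failure intervals is at most $2m|\mathcal M(A,b)|$.*

*Proof.* The second statement follows from Lemma 2 and the sentence after (1). At most $n^{m-1}$ extreme points have fewer than $m$ nonzero entries, so it remains to bound $|\mathcal M_m|$.

For invertible matrices, define

$$\operatorname{dist}(V,W)=\ln\big(1+\max\{\|V^{-1}W-I\|,\|W^{-1}V-I\|\}\big).$$

This is a metric, because $1+\|XY-I\|\le(1+\|X-I\|)(1+\|Y-I\|)$. It is invariant under left multiplication, and its closed balls are compact. Put $\delta=\ln(1+\eta)$. It follows that a closed ball of radius $2\delta$ contains at most $\kappa_m$ points with pairwise distances greater than $\delta$, where $\kappa_m$ depends only on $m$.

Choose a maximal set of frames with pairwise distances greater than $\delta$, and call them centers. Assign each $x\in\mathcal M_m$ to a center within distance $\delta$ of $W(x)$. This divides $\mathcal M_m$ into clusters, and Lemma 5 applies to each of them.

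We now bound the number of clusters in which a given ridge occurs. Cover $[r,R]$ by

$$J\le1+4m^2\ln(R/r)$$

intervals whose endpoints have ratio $1+\eta/m$. Let the blank position of the ridge be $g$. Divide the points having this ridge into at most $J^{m-1}$ classes, according to the intervals that contain their entries $x_{i_h}$, $h\ne g$.

Let $x$ and $\tilde x$ be in the same class, and put $X=W(x)^{-1}W(\tilde x)-I$. For $h\ne g$, column $h$ of $X$ is $\gamma_he_h$ with $|\gamma_h|\le\eta/m$. Since $X\mathbf 1=0$, column $g$ is $-\sum_{h\ne g}\gamma_he_h$. Thus $\|X\|\le\eta$, and by symmetry $\operatorname{dist}(W(x),W(\tilde x))\le\delta$.

All centers used by this class therefore lie within $2\delta$ of $W(x)$, so there are at most $\kappa_m$ of them. Hence each ridge occurs in at most $\kappa_mJ^{m-1}$ clusters. There are at most $mn^{m-1}$ ridges, and summing Lemma 5 over the clusters gives

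$$|\mathcal M_m|\le m\kappa_m(nJ)^{m-1}.\qquad∎$$

Combining Corollary 1 with Theorem 3 gives the exact order.

**Corollary 2.** *Fix $m\ge3$ and $\Gamma\ge12m$. Consider the $m\times n$ systems with distinct columns, a unique sparsest solution and $R/r\le\Gamma$. As $n\to\infty$, the largest number of failure intervals and the largest value of $|\mathcal M(A,b)|$ are both $\Theta(n^{m-1})$.*

The dependence on $R/r$ is mild. For integer data bounded by $B$ in absolute value, Cramer's rule gives $R/r\le(m!B^m)^2$. So the upper bound is $n^{m-1+o(1)}$ whenever the entries are integers with $n^{o(1)}$ bits.

For comparison, when the columns are in general position, the support of a nonnegative Lasso solution indexes a face of their convex hull. The upper bound theorem [14, Section 5.5] then allows only $O(n^{\lfloor m/2\rfloor})$ supports along the whole Lasso path. The fraction function nearly doubles this exponent.

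## V. The complexity of choosing the parameter

In this section, we compare two tasks: finding a parameter that works, and verifying a threshold. We consider rational systems whose sparsest solution is unique and has two nonzero entries. Such systems can be recognized, and $(P_0^{\ge})$ can be solved for them, in polynomial time by inspecting pairs of columns.

Recall that $\Sigma_2^p$ is the class of problems solvable in nondeterministic polynomial time with an NP oracle. We use the Subset-Sum-Interval problem of Eggermont and Woeginger.

**Theorem 4** ([15])**.** *Given positive integers $q_1,\dots,q_k$ and $L\le U$ in binary, it is $\Sigma_2^p$-complete to decide whether some integer in $[L,U]$ is not a subset sum of $q_1,\dots,q_k$.*

**Theorem 5.** *For the systems above and a rational $a_0>0$, the following hold.*

1. *Deciding whether some $a\in(0,a_0)$ lies outside $\mathcal F(A,b)$ is $\Sigma_2^p$-complete.*
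2. *Deciding whether every $a\ge a_0$ lies outside $\mathcal F(A,b)$ is in coNP.*

*Proof.* (1) The set $(0,a_0)\setminus\mathcal F(A,b)$ is open. Each endpoint of one of its components is $0$, $a_0$, or a root of the numerator of some $P_a(z)-P_a(x^0)$. These numerators have degree at most $2m$ and coefficients of polynomial bit length. Distinct roots of a polynomial of polynomial size are at distance at least $2^{-\mathrm{poly}}$ [16]. We apply this to the product of two numerators with $a(a-a_0)$. It follows that the set, if nonempty, contains a rational number of polynomial bit length. For such a number, $a\notin\mathcal F(A,b)$ is a universal statement over bases, each of which can be checked in polynomial time. So the problem belongs to $\Sigma_2^p$.

For hardness, take an instance of Theorem 4. We may assume that $k\ge2$ and $U\le\sum_gq_g$, as the other cases are easy. Apply Theorem 2 with $m=k+1$, $S_g=\{0,q_g\}$ and $\theta=3/4$. In the coordinate $t$, the interval $I(z^s)$ contains $[\sigma(s)-\frac12,\sigma(s)+\frac12]$, and it contains no integer other than $\sigma(s)$. Put

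$$\alpha=a(L-\tfrac12),\qquad a_0=a(U+\tfrac12),\qquad c=\frac2{3+\alpha}.$$

Add three nonnegative variables, and replace the system by

$$Ax+\frac{\xi_1}c\,b=b,\qquad \xi_1=\xi_2=\xi_3.$$

Suppose that $x\ge0$ and $Ax=\gamma b$ with $\gamma\le0$. Then $x-\gamma x^0$ is a nonnegative vector in the kernel of $A$. Since $\mathcal D$ is bounded, this vector vanishes, so $\gamma=0$ and $x=0$. The new feasible set is therefore the pyramid with base $\mathcal D$ and apex $(0;c,c,c)$. Its unique sparsest point is still $x^0$.

The inequality $3\rho_a(c)\le2\rho_a(1)$ is equivalent to $c(3+a)\le2$, that is, to $a\le\alpha$. By (1), the new failure set is

$$(0,\alpha]\cup\bigcup_sI(z^s).$$

If every integer in $[L,U]$ is a subset sum, this set contains $(0,a_0]$. If an integer $j\in[L,U]$ is not a subset sum, then $a(j)<a_0$ lies outside it. This completes the reduction.

(2) A negative answer is certified by an extreme point $z\ne x^0$ for which $I(z)$ meets $[a_0,\infty)$. This is a sign condition on one univariate polynomial, and it can be checked in polynomial time [16]. ∎

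Both $(P_0^{\ge})$ and $(FP_a^{\ge})$, for a given rational $a$, can be solved in polynomial time with an NP oracle. Theorem 5 shows that the same oracle verifies a threshold for these systems. It cannot decide in polynomial time whether a parameter below a given value works, unless the polynomial hierarchy collapses.

## VI. Numerical example

In this section, we illustrate Theorem 1 with the intervals $[1,2]$ and $[\frac52,3]$. The system (3) becomes

$$A=\begin{pmatrix}1&0&0&6&17/2\\0&1&0&-9&-119\\0&0&1&-1&-1\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\\0\end{pmatrix}.$$

Its extreme points are

$$x^0=(1,1,0,0,0),\qquad z^1=(0,\tfrac52,\tfrac16,\tfrac16,0),\qquad z^2=(0,15,\tfrac2{17},0,\tfrac2{17}).$$

Linear programming returns $x^0$. The table lists the rounded penalties, with the smallest value in each row in bold.

| $a$ | $P_a(x^0)$ | $P_a(z^1)$ | $P_a(z^2)$ |
|---|---|---|---|
| 0.5 | **0.6667** | 0.7094 | 0.9935 |
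| 1.5 | 1.2000 | **1.1895** | 1.2574 |
| 2.25 | **1.3846** | 1.3945 | 1.3898 |
| 2.75 | 1.4667 | 1.5016 | **1.4652** |
| 4 | **1.6000** | 1.7091 | 1.6236 |

The signal is lost twice, and it is recovered permanently for $a>3$.

## VII. Conclusion

We have described the equivalence of $(FP_a^{\ge})$ and $(P_0^{\ge})$ below its threshold. A signal with one nonzero entry is never lost after it has been recovered. A signal with two nonzero entries can be lost on any prescribed finite union of compact intervals, and exponentially often in $n$. For fixed $m$ and bounded $R/r$, the largest number of losses has order $n^{m-1}$. Deciding whether a small successful parameter exists is $\Sigma_2^p$-complete.

These are worst-case results, and the systems of Section III have nearly parallel columns and narrow failure intervals. We do not know whether the factor involving $\ln(R/r)$ can be removed from Theorem 3 for arbitrary real data.
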